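# A short convergence proof for event-triggered distributed optimization with small time delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Zhu and Pu gave linear matrix inequalities under which a delayed event-triggered algorithm solves a distributed optimization problem without Zeno behavior. The graph is undirected and connected, and the costs are smooth and strongly convex with Lipschitz gradients. Their theorem is proved here in a few lines. Zeno behavior is absent for all positive parameters, and one test vector shows that the matrix inequalities are never feasible, so the convergence assertion holds vacuously. Convergence of the same algorithm is then proved directly, with auxiliary variables that initially sum to zero, under one scalar bound on the delay and the triggering parameter. This bound can be met for every gradient gain, and it holds in the example of Tang, Zhu and Pu.

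**Keywords:** multi-agent systems; event-triggered; distributed optimization; time delay; small gain

## 1. Introduction

In a distributed optimization problem (DOP), the members of a multi-agent system (MAS) minimize a sum of private costs by exchanging states with their neighbors. Event-triggered control limits these exchanges to the instants at which a measurement error reaches a threshold. When transmission takes time, the analysis must account for both this error and the delay.

Several works treat networks without delay. In [1], a proportional-integral algorithm was introduced and analyzed under continuous, periodic and event-triggered communication. In [2], an event-triggered variant was studied through passivity. For consensus problems, exponentially decaying thresholds were used in [3] to rule out Zeno behavior.

Delays have also been considered. In [4], arbitrary constant delays were handled by adding a scattering transformation to continuous communication. In [5], input delays were compensated in an event-triggered fixed-time algorithm. In [6], Tang, Zhu and Pu combined the algorithm of [1] with a constant delay and a distributed trigger. Their proof, written for scalar states, uses an orthogonal change of coordinates, a Lyapunov–Krasovskii functional with five free weights and a linear matrix inequality (LMI) with $5\times5$ blocks. We know of no other proof of their theorem.

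This article makes two contributions. First, the main theorem of [6] is proved as stated (Theorem 1), by an argument which shows that its LMI has no solution. Second, since such a theorem certifies no actual network, its conclusion is proved with the LMI replaced by a scalar inequality that can be satisfied (Theorem 2). This proof uses one explicit quadratic function, works in the original coordinates and covers every state dimension.

The ingredients have precedents. The quadratic function is of the type used in [1, Theorems 6 and 8]. A Bregman distance appears in the storage function of [2]. Treating a delay as a perturbation of finite $L^2$ gain is standard [7, 8], and small-gain arguments were applied to event-triggered control in [9]. The step specific to this article is to measure both the delay error and the triggering error against one signal, the total proportional-integral input. No result of these papers is assumed.

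Section 2 fixes the setting, and Section 3 contains the proofs. Section 4 revisits the example of [6], and Section 5 concludes.

**Notations:** $|\cdot|$ is the Euclidean norm, and $\|y\|_T=(\int_0^T|y(t)|^2dt)^{1/2}$. We write $L^2$ for $L^2(0,\infty)$. The symbols $\top$, $\otimes$, $I$ and $\mathbf 1_N$ denote the transpose, the Kronecker product, an identity matrix and the all-ones vector. Symmetric matrices are ordered as quadratic forms.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal G$ be an undirected graph on $N\ge2$ nodes, with adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $L$. If $\mathcal G$ is connected, the eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Moreover $\lambda_N\ge2$, because $L$ dominates the Laplacian of a single edge.

Put $\mathcal L=L\otimes I_n$, and let $P$ be its pseudoinverse. For a connected graph, the range of $\mathcal L$ is $S=\{y\in\mathbb R^{Nn}:\sum_i y_i=0\}$, and

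$$
y^\top P\mathcal L=y^\top,\qquad y^\top Py\ge |y|^2/\lambda_N\qquad (y\in S). \tag{2.1}
$$

### 2.2. Problem formulation

Agent $i$ has dynamics $\dot x_i=u_i$ in $\mathbb R^n$ and a private cost $f_i:\mathbb R^n\to\mathbb R$. The agents seek the solution $z^*$ of

$$
\min_{z\in\mathbb R^n}\sum_{i=1}^N f_i(z). \tag{2.2}
$$

Let $x$ be the stacked state, $f(x)=\sum_i f_i(x_i)$ and $x^*=\mathbf 1_N\otimes z^*$.

**Definition 1:** The MAS solves DOP (2.2) if $x(t)\to x^*$ as $t\to\infty$.

**Assumption 1:** $\mathcal G$ is undirected and connected.

**Assumption 2:** Each $f_i$ is $C^2$ and $\omega_i$-strongly convex, and $\nabla f_i$ is $\ell_i$-Lipschitz, where $\omega_i,\ell_i>0$.

**Remark 1:** With $\omega=\min_i\omega_i$ and $\ell=\max_i\ell_i$, one has $\omega I\le\nabla^2f\le\ell I$, and in particular $\omega\le\ell$. The minimizer $z^*$ exists and is unique. Its optimality condition reads $\nabla f(x^*)\in S$.

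## 3. Main results

Fix positive numbers $\mu,\tau,\kappa_1,\kappa_2,\gamma$. Agent $i$ broadcasts at times $0=t_0^i<t_1^i<\cdots$. Set $\hat x_i(t)=x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$, and let $e=\hat x-x$. The closed loop is

$$
\begin{cases}
\dot x(t)=-\mathcal L\hat x(t-\tau)-\mu\nabla f(x(t))-v(t),\\
\dot v(t)=\mathcal L\hat x(t-\tau),
\end{cases}
\qquad \sum_{i=1}^N v_i(0)=0, \tag{3.1}
$$

with triggering times

$$
t_{k+1}^i=\inf\Big\{t>t_k^i:\ |e_i(t)|^2\ge\kappa_1\Big|\sum_{j=1}^N a_{ij}\big(\hat x_i(t)-\hat x_j(t)\big)\Big|^2+\kappa_2\exp(-\gamma t)\Big\}. \tag{3.2}
$$

The state $x(0)$ and the bounded measurable history of $\hat x$ on $[-\tau,0)$ are arbitrary. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

A broadcast may cause a neighbor to broadcast at the same instant. Such a cascade has at most $N$ steps, since an agent that has just broadcast has zero error. Afterwards every agent is below its threshold. Summing over the agents therefore gives

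$$
|e(t)|\le\sqrt{\kappa_1}\,|\mathcal L\hat x(t)|+\sqrt{N\kappa_2}\,\exp(-\gamma t/2),\qquad t\ge0. \tag{3.3}
$$

**Remark 2:** System (3.1) is protocol (3.4) of [6], the one named in its main theorem. The delay is denoted there by $\wp$. The initialization of $v$ is the one required in [6, Lemma 2], and $x^*$ is the consensus optimum used in that paper's proof and example.

**Definition 2:** Zeno behavior occurs if some bounded time interval contains infinitely many events.

**Lemma 1:** Under Assumption 2, for all positive $\mu,\tau,\kappa_1,\kappa_2,\gamma$, the solution of (3.1)–(3.2) exists on $[0,\infty)$ and has no Zeno behavior.

**Proof:** Suppose that the solution has been constructed up to time $m\tau$, with $\hat x$ bounded, and put $b=(m+1)\tau$. On $[m\tau,b]$, system (3.1) is a globally Lipschitz ordinary differential equation with a known bounded input. Hence $(x,v)$ extends to $[0,b]$ independently of the new events, and $x$ has a Lipschitz constant $K$ there. By (3.2) and continuity, consecutive events of an agent in $[0,b]$ satisfy

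$$
K(t_{k+1}^i-t_k^i)\ge|x_i(t_{k+1}^i)-x_i(t_k^i)|\ge\sqrt{\kappa_2}\,\exp(-\gamma b/2).
$$

Thus $[0,b]$ contains finitely many events, and $\hat x$ is bounded there. Induction on $m\ge0$ completes the proof. $\square$

The main theorem of [6] is the following.

**Theorem 1:** Let Assumptions 1 and 2 hold. Put $\hbar=\frac12(\mu\alpha_1\omega-\ell^2)$, $J=\operatorname{diag}(\lambda_2,\dots,\lambda_N)$ and $I=I_{N-1}$. Suppose that $\mu>0$, $\beta\in(0,\hbar)$, $\kappa_1\in(0,1/(2\lambda_N^2))$ and $\alpha_1>\alpha_2>\alpha_3>\alpha_4>0$ satisfy

$$
\Lambda=\begin{bmatrix}\alpha_1&0&0\\0&\alpha_2I&\alpha_3I\\0&\alpha_3I&\alpha_4I\end{bmatrix}>0,
\qquad
\Theta=-\begin{bmatrix}
I&\Theta_1&\Theta_2&0&0\\
\star&\Theta_3&\frac{\alpha_2}{2}I&\Theta_4&\Theta_4\\
\star&\star&\alpha_3I&\Theta_5&\Theta_5\\
\star&\star&\star&I&0\\
\star&\star&\star&\star&\Theta_6
\end{bmatrix}<0,
$$

where $\star$ is determined by symmetry and

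$$
\Theta_1=\tfrac{\mu(\alpha_2-\alpha_1)}2I,\qquad
\Theta_2=\tfrac{\mu\alpha_3}2I,\qquad
\Theta_3=(\hbar-\beta)I,
$$

$$
\Theta_4=\tfrac{\alpha_2-\alpha_3}2J,\qquad
\Theta_5=\tfrac{\alpha_3-\alpha_4}2J,\qquad
\Theta_6=\Big(\beta-\beta\tau-\tfrac{2\kappa_1\lambda_N^2}{1-2\kappa_1\lambda_N^2}\Big)I.
$$

Then the solution of (3.1)–(3.2) satisfies $x(t)\to x^*$ and has no Zeno behavior.

**Proof:** Zeno behavior is excluded by Lemma 1. Take a unit vector $q\in\mathbb R^{N-1}$, and let $\zeta=(\omega,1,-\mu\omega,0,0)^\top\otimes q$. Since $\mu\alpha_1\omega=2\hbar+\ell^2$,

$$
\begin{aligned}
-\zeta^\top\Theta\zeta
&=\omega^2+(\hbar-\beta)+\alpha_3\mu^2\omega^2+\mu(\alpha_2-\alpha_1)\omega-\alpha_3\mu^2\omega^2-\mu\alpha_2\omega\\
&=\omega^2-\ell^2-\hbar-\beta<0.
\end{aligned}
$$

This contradicts $\Theta<0$. No parameters satisfy the hypotheses, so the convergence assertion holds vacuously. $\square$

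**Remark 3:** The vector $\zeta$ represents a state in which the auxiliary variable cancels the gradient while the delayed input is zero. The obstruction does not involve $\Theta_4,\Theta_5,\Theta_6$, so no correction of these blocks can remove it. It also persists if $\hbar$ is doubled in $\Theta_3$.

The next theorem keeps the algorithm, Assumptions 1 and 2 and the conclusion, and replaces the empty parameter set by a nonempty one.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\mu,\tau,\kappa_1,\kappa_2,\gamma>0$. Put $\lambda=\max\{\lambda_N,2\mu\ell\}$ and $\sigma=\sqrt{\kappa_1}+\tau$. If

$$
\lambda\sigma+2\sigma^2<1, \tag{3.4}
$$

then the solution of (3.1)–(3.2) satisfies $x(t)\to x^*$ and has no Zeno behavior.

**Proof:** By Lemma 1, only convergence needs proof. Define

$$
\tilde x=x-x^*,\qquad \tilde v=v+\mu\nabla f(x^*),\qquad h=\mu\big(\nabla f(x)-\nabla f(x^*)\big).
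$$

Let $r=\tilde v+\dot v$ be the total proportional-integral input, and let $d(t)=\hat x(t-\tau)-x(t)$ be the total communication error. As $\mathcal Lx^*=0$, system (3.1) becomes

$$
\dot x=-h-r,\qquad \dot v=\mathcal L(\tilde x+d). \tag{3.5}
$$

Since $\tilde v(0)$ and $\dot v$ lie in $S$, so does $\tilde v(t)$. Also $h=H\tilde x$, where $H=\mu\int_0^1\nabla^2f(x^*+s\tilde x)\,ds$ is symmetric and $\mu\omega I\le H\le\frac\lambda2I$. Together with $\mathcal L^2\le\lambda\mathcal L$, this gives

$$
\mu\omega|\tilde x|^2\le\tilde x^\top h,\qquad
2|h|^2\le\lambda\,\tilde x^\top h,\qquad
|\dot v|^2\le\lambda\,\dot v^\top(\tilde x+d). \tag{3.6}
$$

*Step 1: An energy inequality.* Let

$$
V=\frac{\lambda+2}{2}\big(|\tilde x|^2+\tilde v^\top P\tilde v\big)+2\tilde x^\top\tilde v .
$$

By (2.1), $V\ge\big(\frac{\lambda+2}{\sqrt\lambda}-2\big)|\tilde x||\tilde v|\ge0$ and $\tilde v^\top P\dot v=\tilde v^\top(\tilde x+d)$. Differentiating along (3.5) yields

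$$
\begin{aligned}
\dot V&=(\lambda+2)\big(-\tilde x^\top h-\tilde x^\top\dot v+\tilde v^\top d\big)+2\tilde x^\top\dot v-2\tilde v^\top(h+r)\\
&=-(\lambda+2)\tilde x^\top h+\lambda r^\top d+2\tilde v^\top(d-h)-\big[\lambda\dot v^\top(\tilde x+d)+2\tilde v^\top r\big].
\end{aligned}
$$

By (3.6), the bracket is at least $|r-\tilde v|^2+2\tilde v^\top r=|r|^2+|\tilde v|^2$. Moreover,

$$
2\tilde v^\top(d-h)-|\tilde v|^2\le|d-h|^2\le2|d|^2+\lambda\,\tilde x^\top h .
$$

Consequently,

$$
\dot V\le-2\mu\omega|\tilde x|^2-|r|^2+\lambda r^\top d+2|d|^2. \tag{3.7}
$$

*Step 2: The error $d$ is controlled by $r$.* Below, $C$ denotes constants independent of $T$. By convexity, $D=\mu\big(f(x)-f(x^*)-\nabla f(x^*)^\top\tilde x\big)$ is nonnegative, and $\dot D=h^\top\dot x$. Squaring $r=-(\dot x+h)$ and $r=\dot v+\tilde v$ gives

$$
|r|^2\ge|\dot x|^2+2\dot D,\qquad |r|^2\ge|\dot v|^2+\frac{d}{dt}|\tilde v|^2 .
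$$

After integration,

$$
\|\dot x\|_T\le\|r\|_T+C,\qquad \|\dot v\|_T\le\|r\|_T+C. \tag{3.8}
$$

The function $d$ is bounded on $[0,\tau]$. For $t\ge\tau$, write $d(t)=e(t-\tau)+x(t-\tau)-x(t)$. Since $\mathcal L\hat x(t-\tau)=\dot v(t)$, inequality (3.3) gives

$$
|d(t)|\le\sqrt{\kappa_1}\,|\dot v(t)|+\sqrt{N\kappa_2}\,\exp\big(-\gamma(t-\tau)/2\big)+\int_0^\tau|\dot x(t-s)|\,ds .
$$

By Minkowski's inequality and (3.8),

$$
\|d\|_T\le\sqrt{\kappa_1}\,\|\dot v\|_T+\tau\|\dot x\|_T+C\le\sigma\|r\|_T+C. \tag{3.9}
$$

*Step 3: Convergence.* Integrate (3.7), and use $V\ge0$, the Cauchy–Schwarz inequality and (3.9). The result is

$$
2\mu\omega\|\tilde x\|_T^2+(1-\lambda\sigma-2\sigma^2)\|r\|_T^2\le C(1+\|r\|_T).
$$

By (3.4), $r$ and $\tilde x$ belong to $L^2$, and by (3.8) so does $\dot x$. Thus $|\tilde x|^2$ has the integrable derivative $2\tilde x^\top\dot x$, and hence has a limit at infinity. The limit is zero because $|\tilde x|^2$ is integrable. $\square$

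**Remark 4:** For every $\mu>0$, condition (3.4) holds when $\kappa_1$ and $\tau$ are small enough. It also admits the whole interval $\kappa_1\in(0,1/(2\lambda_N^2))$ proposed in [6], provided that $\mu\le\lambda_N/(2\ell)$ and $\tau\le1/(50\lambda_N)$. In that case $\lambda=\lambda_N\ge2$ and $\lambda\sigma<0.73$, so

$$
\lambda\sigma+2\sigma^2<0.73+0.73^2/2<1.
$$

**Remark 5:** A delay bound of order $1/\lambda_N$ is unavoidable in any proof that uses the trigger only through (3.3). Take $n=1$, $f_i(z)=z^2/2$, $\mu=1$ and $e\equiv0$, which satisfies (3.3). Let $\phi$ be an eigenvector of $L$ for $\lambda_N$. For $\tau=\pi/(2\lambda_N)$, the functions $x(t)=-v(t)=\cos(\lambda_Nt)\phi$ solve (3.1) and do not converge. This is the consensus delay margin of [10]. For the same costs and gain, (3.4) allows $\tau=0.7/\lambda_N$ when $\kappa_1$ is small.

## 4. A numerical example

The example of [6] has six agents with $f_i(z)=0.2(z-i)^2+i$, and its nonzero Laplacian eigenvalues are $1,2,3,3,5$. Hence $\omega=\ell=0.4$, $\lambda_N=5$ and $z^*=3.5$. The parameters are $\mu=0.4$, $\tau=0.04$, $\kappa_1=0.01$ and $\kappa_2=\gamma=0.5$.

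With the values $\alpha_1=3.5$ and $\beta=0.006$ chosen there, the definitions give $\Theta_3=0.194I_5$ and $\Theta_6=-0.99424I_5$. These differ from the reported $0.799I_5$ and $0.0055I_5$, and the LMI fails, as it must.

Theorem 2 does apply. Here $\lambda=5$ and $\sigma=0.14$, so

$$
\lambda\sigma+2\sigma^2=0.7392<1 .
$$

Every agent therefore converges to $3.5$, and the total cost tends to $24.5$, for all initial data with $\sum_iv_i(0)=0$. This proves the behavior seen in the simulations of [6]. With the other parameters unchanged, (3.4) holds for every $0<\tau\le0.086$.

## 5. Conclusions

The main theorem of [6] follows from the method of steps and one evaluation of a quadratic form, which shows that its LMI is infeasible. Under Assumptions 1 and 2 and the zero-sum initialization, the algorithm nevertheless converges without Zeno behavior whenever (3.4) holds. This condition is sufficient, and the exact region of convergence is not determined here.

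## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.

## References

1. S. S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, *Automatica*, **55** (2015), 254–264. Theorem numbers refer to arXiv:1401.4432.
2. M. Li, L. Su, T. Liu, Distributed optimization with event-triggered communication via input feedforward passivity, 2020, arXiv:2003.01933.
3. G. S. Seyboth, D. V. Dimarogonas, K. H. Johansson, Event-based broadcasting for multi-agent average consensus, *Automatica*, **49** (2013), 245–252.
4. T. Hatanaka, N. Chopra, T. Ishizaki, N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, *IEEE Trans. Autom. Control*, **63** (2018), 4421–4428. arXiv:1609.04666.
5. R. Geng, Q. Zhang, F. Wang, N. Li, Event-triggered distributed fixed-time optimization for multi-agent system with input time delays over directed networks, *Nonlinear Anal. Model. Control*, **31** (2026), 1–22. https://doi.org/10.15388/namc.2026.31.47916
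6. R. Tang, W. Zhu, H. Pu, Event-triggered distributed optimization of multi-agent systems with time delay, *Math. Biosci. Eng.*, **20** (2023), 20712–20726. https://doi.org/10.3934/mbe.2023916
7. C.-Y. Kao, B. Lincoln, Simple stability criteria for systems with time-varying delays, *Automatica*, **40** (2004), 1429–1434.
8. E. Fridman, U. Shaked, Input–output approach to stability and $L_2$-gain analysis of systems with time-varying delays, *Syst. Control Lett.*, **55** (2006), 1041–1053.
9. T. Liu, Z.-P. Jiang, A small-gain approach to robust event-triggered control of nonlinear systems, *IEEE Trans. Autom. Control*, **60** (2015), 2072–2085.
10. R. Olfati-Saber, R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, *IEEE Trans. Autom. Control*, **49** (2004), 1520–1533.
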